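# Near-Minimax Estimation of Laplacian Constrained Gaussian Models up to a Uniform Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

How many signals are needed to reproduce a Gaussian field on an unknown weighted graph at every location and every scale? We give a polynomial-time estimator that, from $n\gtrsim\log p$ signals in dimension $p$, returns a Gaussian law with the following property with high probability. It can be coupled with the true law so that, for every pair of nodes, the two signal differences have relative mean squared error at most $n^{-1/2}\,\mathrm{polylog}(pn)$. The graph need only be connected, with no assumption on its degrees, weights or spectrum. The result extends to all totally positive and all walk-summable Gaussian models. For $n\le p$, a minimax lower bound shows that the rate is optimal up to logarithmic factors. The efficient estimator need not return a Laplacian; an estimator that does attains the same rate, without a guarantee on running time. We also prove that approximate effective resistances determine the field up to such a coupling, at a polylogarithmic cost in the dimension.

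## 1 Introduction

In graph signal processing, a Laplacian is learned from data to serve as a model of the signals. One would therefore like the learned model to generate the same signals as the true one. The requirement concerns every node and every scale, since differences across a tightly connected region may be many orders of magnitude smaller than differences across the graph.

Existing high-dimensional guarantees address other questions. Ying et al. (2021) studied the Frobenius minimax rate for sparse Laplacians whose nonzero eigenvalues are bounded above and below, a class that excludes long paths and large grids. Soloff et al. (2020) obtained the rate $\sqrt{\log p/n}$ under the normalized symmetrized Stein loss for M-matrices with correlations bounded away from one. Pavez (2022) proved this upper bound for all Laplacians. These losses average over the spectrum. For example, quadrupling one weight of a path changes the normalized Stein loss by $O(1/p)$, although it changes the variance across that edge by a factor of four. Kelner et al. (2020) recovered the graphs of attractive and walk-summable models without condition number bounds, assuming sparsity and a lower bound on edge strengths. Echave-Sustaeta Rodríguez et al. (2026) studied the sparsification of fitted Laplacian models.

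It is also known that $O(\log p)$ signals suffice to estimate all effective resistances (Spielman and Srivastava, 2011; Feng, 2021), and Hoskins et al. (2018) asked what noisy resistances reveal about a graph. For general Gaussian vectors, entrywise covariance accuracy controls special statistics such as the maximum (Chernozhukov et al., 2015), but it does not control the signal. If $x\sim N(0,I_p)$ and $S$ is the sample covariance with $\log p\ll n\ll p$, then $N(0,S)$ has accurate low-dimensional marginals. Yet it lives in $n$ dimensions, so every coupling with $\hat x\sim N(0,S)$ has $\mathbb E\|x-\hat x\|^2\ge p-n$.

We show that Laplacian constraints remove this obstruction, uniformly over locations and scales.

**Our contributions:**

- We construct a polynomial-time estimator whose law can be coupled with the truth so that every two-variable linear statistic has relative mean squared error $n^{-1/2}\mathrm{polylog}(pn)$. This holds with high probability for $n\gtrsim\log p$ and for all Laplacian, totally positive and walk-summable Gaussian models. The same coupling controls all sparse linear statistics at once, sample by sample.
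- We prove a lower bound of order $\sqrt{\log p/n}$ for $\log p\le n\le p$, already for Laplacians.
- We prove that two connected graphs with nearly equal effective resistances have fields that can be coupled on all pairs of nodes.
- As a tool, we extend the localization of electrical flows (Schild et al., 2018) to every matrix with at most two nonzero entries per row.

Section 2 introduces the models, the loss and the structural results. Section 3 gives the estimator and the minimax bounds. Section 4 contains the remaining proofs, and Section 5 concludes.

**Notation:** Absolute values $|X|$ and inequalities $\le$ between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. We write $\|X\|_2$, $\|X\|_F$ and $\|X\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The principal submatrix on $J$ is $X_J$. The number of nonzero entries of $a$ is $\|a\|_0$. Constants $c$, $C$ and those hidden in $\lesssim$ are universal. Couplings are centered and jointly Gaussian. Two couplings with a common component are glued by making them conditionally independent given that component.

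## 2 Laplacian Constraints and Uniform Coupling

Consider a connected weighted graph on $\{0,1,\dots,p\}$ with Laplacian $L$. Its Gaussian field has density proportional to $\exp(-x^\top Lx/2)$ and is defined up to an additive constant, which we fix by $x_0=0$. Then $(x_1,\dots,x_p)\sim N(0,\Omega^{-1})$, where $\Omega$ is $L$ without row and column $0$. Let $\mathcal L_p$ be the set of these matrices. The effective resistance is $R_{ij}=\mathbb E(x_i-x_j)^2$.

**Definition 1.** The class $\mathcal W_p$ consists of the positive definite $p\times p$ matrices $\Omega=A^\top A$ for which every row of $A$ has at most two nonzero entries.

These are the walk-summable precision matrices (Boman et al., 2005; Malioutov et al., 2006). The class contains $\mathcal L_p$ and every positive definite M-matrix, and hence every nondegenerate totally positive Gaussian model.

**Definition 2.** For $\Sigma\succ0$ and $\hat\Sigma\succeq0$, the uniform coupling loss is
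$$
\mathcal D(\hat\Sigma,\Sigma)=\min_{(x,\hat x)}\ \sup_{1\le\|a\|_0\le2}\frac{\mathbb E\,(a^\top x-a^\top\hat x)^2}{a^\top\Sigma a},
$$
where the minimum is over couplings of $x\sim N(0,\Sigma)$ and $\hat x\sim N(0,\hat\Sigma)$. We write $\mathcal D_{\rm inc}\le\mathcal D$ when the supremum is restricted to the increments $x_i-x_j$, $0\le i<j\le p$, with $\hat x_0=0$.

One coupling must serve all pairs. It then serves all sparse statistics, including those chosen after seeing the signal.

**Proposition 1.** *Let $p\ge2$, $\Sigma^{-1}\in\mathcal W_p$ and $\mathcal D(\hat\Sigma,\Sigma)\le\delta$. Under an optimal coupling, with probability at least $1-\gamma$,*
$$
(a^\top x-a^\top\hat x)^2\le4\delta\log(2p^2/\gamma)\,\|a\|_0\;a^\top\Sigma a\qquad\text{for all }a\in\mathbb R^p .
$$

In particular, the standardized signals are close in the supremum norm, so the learned law reproduces every statistic that is Lipschitz in that norm.

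The property of the model that makes a small loss attainable is the following.

**Theorem 1.** *Let $A$ have $p$ columns and at most two nonzero entries in each row. The orthogonal projection $\Pi$ onto its column space satisfies $\big\|\,|\Pi|\,\big\|_2\le40\log(3p)$.*

For weighted incidence matrices of graphs, Schild et al. (2018) proved a bound $O(\log^2p)$. Our proof adapts a heat flow and entropy argument that we recall from Gurel-Gurevich et al. (2026), who sharpened the graph bound to $O(\log p)$. The addition here is the treatment of arbitrary pairs of coefficients.

Call $G\succeq0$ **$\Lambda$-localized** if, for every diagonal matrix $D\succeq0$,
$$
\big\|\,|DGD\,(I+DGD)^{-1}|\,\big\|_2\le\Lambda .
$$
Suppose that $\Sigma^{-1}=A^\top A\in\mathcal W_p$ and that $B$ has at most two nonzero entries per row. Then
$$
G=B\Sigma B^\top\ \text{ is }\ 40\log(3p)\text{-localized}.\tag{1}
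$$
Indeed, $DGD(I+DGD)^{-1}=DB(A^\top A+B^\top D^2B)^{-1}B^\top D$. This is a principal submatrix of the projection associated with $A$ stacked on $DB$, so Theorem 1 applies.

A first consequence involves no sampling.

**Theorem 2.** *Let $p\ge2$ and $0<\varepsilon\le1/16$. Suppose two connected graphs on $\{0,\dots,p\}$ have effective resistances with $|R'_{ij}-R_{ij}|\le\varepsilon R_{ij}$ for all $i,j$. Then their fields can be coupled so that, for all $i,j$,*
$$
\mathbb E\big[(x_i-x_j)-(x'_i-x'_j)\big]^2\lesssim\sqrt\varepsilon\,\log p\,\log(p/\varepsilon)\,R_{ij}.
$$

## 3 Rate Optimality under the Coupling Loss

Let $x^{(1)},\dots,x^{(n)}$ be independent samples from $N(0,\Sigma)$, and let $S=n^{-1}\sum_ix^{(i)}x^{(i)\top}$. Section 3.1 constructs the estimator and bounds its loss. Section 3.2 shows that only logarithmic factors can be improved when $n\le p$.

### 3.1 Multiscale Estimator and Minimax Upper Bound

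#### 3.1.1 Multiscale estimator

Assume $p\ge4$ and $n\ge4096\log p$. Set
$$
N=p^2,\qquad\varepsilon=32\sqrt{\frac{\log p}{n}}\le\frac12,\qquad\Lambda=80\log(3p),
$$
$$
\ell=\lceil\log_2(2N/\varepsilon^2)\rceil,\qquad\tau_k=2^{-k}/\varepsilon\quad(0\le k\le\ell),\qquad\rho=2(\ell+1)(1+\Lambda).
$$
Take the coordinate vectors $\mathbf e_i$ and the vectors $\mathbf e_j-(S_{ij}/S_{ii})\mathbf e_i$ for $i\ne j$. Scale each such vector $b$ so that $b^\top Sb=1/2$, and let $B$ have these $N$ vectors $b_e$ as rows. Put
$$
G=B\Sigma B^\top,\qquad\tilde G=BSB^\top.
$$

We learn to denoise $Bx$ at each noise level $\tau_k$, and then assemble a signal from independent contributions of the levels. This is the Gaussian-channel form of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). The denoisers are fitted through entrywise constraints, as in CLIME (Cai et al., 2011).

One **round** takes a unit vector $s\in\mathbb R^N$ with all $s_e\ge(2N)^{-1/2}$. Write
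$$
\Gamma=\operatorname{diag}(s)\,G\operatorname{diag}(s),\qquad\tilde\Gamma=\operatorname{diag}(s)\,\tilde G\operatorname{diag}(s).
$$
For each $0\le k\le\ell$, find a symmetric matrix $P_k$ and a vector $\kappa_k\ge0$ such that
$$
0\preceq P_k\preceq I,\quad\big\|\,|P_k|\,\big\|_2\le\Lambda,\quad\|\kappa_k\|\le1+\Lambda,\quad\big|(I-P_k)\tilde\Gamma-\tau_kP_k\big|\le\varepsilon\,\kappa_ks^\top.\tag{2}
$$
With $Q=I+\sum_k|P_k|$, the round returns
$$
\hat\Gamma=\frac14\sum_{k=0}^{\ell-1}\tau_kP_{k+1}(I+P_k)P_{k+1},\qquad
\sigma=(I-Q/\rho)^{-1}\Big(s+\frac1\rho\sum_{k}\kappa_k\Big).\tag{3}
$$
Since $\|Q\|_2\le\rho/2$, the Neumann series gives
$$
s\le\sigma,\qquad\kappa_k\le\rho\sigma,\qquad Q\sigma\le\rho\sigma,\qquad\|\sigma\|\le3.\tag{4}
$$
The vector $\sigma$ will be an observable certificate for the error in each coordinate.

#### 3.1.2 Algorithm

We combine rounds by multiplicative weights (Arora et al., 2012). Start with $\omega_e=1$ for all $e$, and repeat the following $T=\lceil\varepsilon^{-1}\log N\rceil$ times.

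1. Run a round with $s_e^2=\frac12\big(\omega_e/\sum_f\omega_f+1/N\big)$.
2. Set $\lambda_e=\min\{1,\varepsilon\sigma_e^2/s_e^2\}$.
3. Record $\operatorname{diag}(s)^{-1}\hat\Gamma\operatorname{diag}(s)^{-1}$, with the rows and columns for which $\lambda_e=1$ replaced by zero.
4. Replace $\omega_e$ by $\omega_e(1+\lambda_e)$.

Let $\hat G$ be the average of the recorded matrices. Factor $\hat G=FF^\top$, where $F$ has rows $F_e$, and return
$$
\hat\Sigma=\hat W\hat W^\top,\qquad\hat W\in\arg\min_{W\in\mathbb R^{p\times N}}\ \max_e\|b_e^\top W-F_e\|.\tag{5}
$$
If no solution of some problem (2) is found, return $S$.

#### 3.1.3 Minimax Upper Bound

**Theorem 3.** *Let $p\ge4$, $n\ge4096\log p$ and $\Sigma^{-1}\in\mathcal W_p$. With probability at least $1-p^{-2}$, both of the following hold.*

*(a) The estimator (5) satisfies*
$$
\mathcal D(\hat\Sigma,\Sigma)\lesssim\sqrt{\frac{\log p}{n}}\;\big(\log p\,\log(pn)\big)^7 .
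$$
*It can be computed to this accuracy with a number of arithmetic operations polynomial in $p$ and $n$.*

*(b) Every $\Sigma'$ with $\Sigma'^{-1}\in\mathcal W_p$ and $\|B(\Sigma'-S)B^\top\|_{\max}\le\varepsilon/2$ satisfies*
$$
\mathcal D(\Sigma',\Sigma)\lesssim\sqrt{\frac{\log p}{n}}\;\log p\,\log(pn),
$$
*and $\Sigma$ is one such matrix.*

**Remark 1.** For any fixed accuracy, polylogarithmically many signals suffice, also in the sample-by-sample sense of Proposition 1. When the truth is a Laplacian, part (b) allows the estimate to be a Laplacian too. We do not claim an efficient algorithm for that choice.

The proof uses two lemmas, which are proved in Section 4. The first is the main technical result.

**Lemma 1.** *Suppose that $G$ is $\Lambda$-localized, $G_{ee}\le1$ for all $e$, and $\|\tilde G-G\|_{\max}\le\varepsilon$. For any solutions of (2), there is a coupling of $z\sim N(0,\Gamma)$ and $\hat z\sim N(0,\hat\Gamma)$ with*
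$$
\mathbb E(z_e-\hat z_e)^2\lesssim\varepsilon\rho^7\sigma_e^2\qquad\text{for every }e.
$$

Lemma 1 does not assert that every row of $P_k$ is near the corresponding row of the true denoiser. A small increment can be predictable from many distant nodes through correlations too weak to detect. The coupling, which depends on the unknown model, absorbs such relations.

**Lemma 2.** *Let $G,G'$ be $\Lambda$-localized $N\times N$ matrices with diagonal entries at most one, where $\Lambda\ge1$. If $\|G-G'\|_{\max}\le\varepsilon$ with $0<\varepsilon\le1$, then $u\sim N(0,G)$ and $u'\sim N(0,G')$ have a coupling with*
$$
\max_e\mathbb E(u_e-u'_e)^2\lesssim\varepsilon\Lambda\log(4N/\varepsilon).
$$

*Proof of Theorem 3.*

**Step 1: Concentration and feasibility.** The singular values of a standard Gaussian $n\times4$ matrix lie within $2+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt{12\log p}$ and a union bound over sets of four coordinates. With probability at least $1-p^{-2}$,
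$$
|a^\top(S-\Sigma)a|\le\tfrac\varepsilon2\,a^\top\Sigma a\qquad\text{whenever }\|a\|_0\le4.
$$
The rest of the proof is deterministic on this event. It gives $G_{ee}\le1$ and $\|\tilde G-G\|_{\max}\le\varepsilon/2$. By (1), $G$ is $\Lambda/2$-localized.

Let $P=\Gamma(\Gamma+\tau_kI)^{-1}$ and $\kappa=(I+|P|)s$. Then $(I-P)\tilde\Gamma-\tau_kP=(I-P)(\tilde\Gamma-\Gamma)$. Hence this pair satisfies (2), even with $\varepsilon/2$ and $\Lambda/2$ on the right-hand sides.

**Step 2: Averaging the rounds.** In each round,
$$
\frac{\sum_e\omega_e\lambda_e}{\sum_e\omega_e}\le2\varepsilon\|\sigma\|^2\le18\varepsilon .
$$
The final total weight is therefore at most $N\exp(18\varepsilon T)$. Since $1+\lambda\ge2^\lambda$ on $[0,1]$, the average of $\lambda_e$ over the rounds is at most $19\varepsilon/\log2$ for every $e$.

By Lemma 1, each recorded covariance has a coupling with $N(0,G)$ whose mean squared error in coordinate $e$ is at most $C\rho^7\lambda_e$. This includes the zeroed coordinates, because $G_{ee}\le1$. Averaging the joint covariance matrices gives a coupling of $Bx$ with $\hat u\sim N(0,\hat G)$ such that
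$$
\max_e\mathbb E(b_e^\top x-\hat u_e)^2\le\delta:=C\varepsilon\rho^7 .
$$

**Step 3: Returning to the nodes.** By gluing, write $\hat u=F\xi$, where $\xi$ is standard and jointly Gaussian with $x$. The matrix $W$ defined by $W\xi=\mathbb E[x\mid\xi]$ has objective value at most $\sqrt\delta$ in (5). Thus $\hat x=\hat W\xi$ satisfies $\mathbb E(b_e^\top(x-\hat x))^2\le4\delta$ for all $e$.

Any $a$ with $\|a\|_0\le2$ equals $\alpha b_e+\beta b_f$ for two $S$-orthogonal rows of $B$, and $\alpha^2+\beta^2=2a^\top Sa\le3a^\top\Sigma a$. Hence $\mathcal D(\hat\Sigma,\Sigma)\le24\delta$. As $\rho\lesssim\log p\,\log(pn)$, this is the bound in (a). Part (b) follows in the same way from (1) and Lemma 2, with $G'=B\Sigma'B^\top$.

**Step 4: Running time.** The constraint $\|\,|P_k|\,\|_2\le\Lambda$ is equivalent to $-Z\le P_k\le Z$ and $Z\preceq\Lambda I$ for some symmetric $Z$. So (2) is a semidefinite feasibility problem of polynomial size, with polynomially bounded variables.

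In the solution from Step 1, replace $P$ by $(1-2\theta)P+\theta I$ and then take $Z=|P|+\theta\mathbf 1\mathbf 1^\top$. For a small enough inverse polynomial $\theta$, every constraint has inverse polynomial slack, since $\kappa_e\ge s_e\ge(2N)^{-1/2}$. The ellipsoid method therefore finds a feasible point in polynomial time.

Finally, parametrize $BW$ in an orthonormal basis of the range of $B$. Then (5) is a convex problem with polynomially bounded data, and additive accuracy $\sqrt\varepsilon$ suffices in Step 3. ∎

### 3.2 Minimax Lower Bound

**Theorem 4.** *For all sufficiently large $p$ and $\log p\le n\le p$,*
$$
\inf_{\hat\Sigma}\ \sup_{\Sigma^{-1}\in\mathcal L_p}\mathbb P\Big\{\mathcal D_{\rm inc}(\hat\Sigma,\Sigma)\ge c\sqrt{\tfrac{\log p}{n}}\Big\}\ge\frac12 ,
$$
*where the infimum is over all positive semidefinite estimators.*

**Remark 2.** For $4096\log p\le n\le p$, the minimax rate in probability is thus $n^{-1/2}$ up to powers of $\log p$. This holds for Laplacian, totally positive and walk-summable models alike. The proof follows the familiar pattern of hiding many weak edges (Cai et al., 2016; Soloff et al., 2020; Ying et al., 2021).

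*Proof of Theorem 4.*

**Step 1: The graphs.** Put
$$
\eta=\sqrt{\frac{\log p}{200n}},\qquad d=\Big\lfloor\frac1{2\eta}\Big\rfloor,\qquad m=\Big\lfloor\frac p{2d}\Big\rfloor,\qquad q=d^2m .
$$
For large $p$ we have $\eta d\ge1/4$, $dm\ge p/4$ and $m\ge p^{1/3}$.

Choose $d$ left groups and $d$ right groups, disjoint and each of size $m$, in $\{1,\dots,p\}$. Join every left group to every right group by a perfect matching. This gives $(m!)^{d^2}\ge(m/e)^q$ graphs $H$, all with $q$ edges and the same degree at each node. Give these edges weight $\eta$, and join every node to node $0$ with weight one. The precision matrix is $\Omega_H=I+\eta L_H\in\mathcal L_p$, and $I\preceq\Omega_H\preceq2I$.

**Step 2: Testing.** Call two graphs close if they share at least $q/2$ edges. At most $2^qm^{q/2}$ graphs are close to a given one. For large $p$, this is at most a fraction $p^{-q/12}$ of the family.

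The Kullback–Leibler divergence between any two $n$-sample laws is at most
$$
\tfrac n2\|\Omega_H-\Omega_{H'}\|_F^2\le2n\eta^2q=\frac{q\log p}{100}.
$$
Let $H$ be uniform. By the distance-based Fano inequality (Duchi and Wainwright, 2013), any estimate of $H$ fails to be close to it with probability at least
$$
1-\frac{q\log p/100+\log2}{q\log p/12}\ge\frac12 .
$$

**Step 3: Separation.** Write any coupling of two of these laws as $(U\xi,U'\xi)$ with $\xi$ standard. Since $\|U\|_2,\|U'\|_2\le1$,
$$
\|\Omega_H-\Omega_{H'}\|_F\le4\|UU^\top-U'U'^\top\|_F\le8\|U-U'\|_F .
$$
If $H,H'$ are not close, the squared Wasserstein distance between their laws is therefore at least $2\eta^2q/64\ge\eta p/512$.

Estimate $H$ by the graph whose law is nearest to $N(0,\hat\Sigma)$. With probability at least $1/2$, the squared Wasserstein error of $N(0,\hat\Sigma)$ is then at least $\eta p/2048$. That error is at most $p\,\mathcal D_{\rm inc}$, because each $x_i-x_0$ has variance at most one. ∎

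## 4 Proofs of the Remaining Results

### 4.1 Proof of Proposition 1

For each pair of coordinates, choose a $\Sigma$-orthonormal basis of the vectors supported on that pair. A Gaussian tail bound over these at most $p^2$ vectors shows that, with probability at least $1-\gamma$,
$$
(b^\top(x-\hat x))^2\le\delta'\,b^\top\Sigma b\quad\text{whenever }\|b\|_0\le2,\qquad\delta'=4\delta\log(2p^2/\gamma).
$$

The models in Definition 1 are closed under marginalization. To eliminate a variable $y$, write the squares that contain it as $(\alpha_ry-t_r)^2$, where each $t_r$ is a multiple of one other variable. Lagrange's identity gives
$$
\min_y\sum_r(\alpha_ry-t_r)^2=\frac{\sum_{r<r'}(\alpha_rt_{r'}-\alpha_{r'}t_r)^2}{\sum_r\alpha_r^2},
$$
which is again a sum of squares of two-variable forms.

Thus, for every set $J$, we can write $(\Sigma_J)^{-1}=\sum_rb_rb_r^\top$ with $\|b_r\|_0\le2$. Consequently
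$$
(x-\hat x)_J^\top(\Sigma_J)^{-1}(x-\hat x)_J\le\delta'\sum_rb_r^\top\Sigma_Jb_r=\delta'|J|.
$$
Apply the Cauchy–Schwarz inequality with $J$ the support of $a$. ∎

### 4.2 Proof of Theorem 1

**Step 1: Reduction.** Change signs so that the first nonzero entry of each row is positive. Let $-A_2$ consist of those second nonzero entries that are positive, and put $A_1=A+A_2$. Each row of
$$
A'=\begin{pmatrix}A_1&A_2\\A_2&A_1\end{pmatrix}
$$
has at most one positive and at most one negative entry. In sum and difference coordinates, $A'$ is block diagonal with blocks $A_1+A_2$ and $A$. Its projection $\Pi'$ therefore has the same block symmetry, and $\Pi=\Pi'_{11}-\Pi'_{12}$. It follows that $\|\,|\Pi|\,\|_2\le\|\,|\Pi'|\,\|_2$.

Appending the rows of $tI$ and letting $t\to0$, we may also assume full column rank. Rename this matrix $A$; it has $q=2p$ columns. Now $\Theta=A^\top A$ is a positive definite M-matrix, so $\Theta^{-1}\mathbf 1$ has positive entries. Scaling the columns by this vector leaves the projection unchanged and makes $\nu:=\Theta\mathbf 1\ge0$.

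Up to sign, row $e$ is $a_e\mathbf e_i-b_e\mathbf e_j$, with $a_e\ge b_e\ge0$ and distinct endpoints $i,j$ depending on $e$. For all vectors $f,g$,
$$
f^\top\Theta g=\sum_ea_eb_e(f_i-f_j)(g_i-g_j)+\sum_v\nu_vf_vg_v.\tag{6}
$$

**Step 2: Heat flow.** Fix a unit vector $w\ge0$ indexed by the rows. Put $\theta=1/q$ and $\mu_v=\theta+\sum_{e\ni v}w_e^2$, so that $\sum_v\mu_v=3$. Let $h^v(t)$ solve
$$
\operatorname{diag}(\mu)\,\dot h=-\Theta h,\qquad h(0)=\mathbf e_v .
$$
The solution is nonnegative. Diagonalizing $\operatorname{diag}(\mu)^{-1/2}\Theta\operatorname{diag}(\mu)^{-1/2}$ gives $\Theta^{-1}=2\sum_v\mu_v^{-1}\int_0^\infty h^vh^{v\top}dt$. Hence
$$
w^\top|\Pi|w\le2\sum_v\frac1{\mu_v}\int_0^\infty\Big(\sum_ew_e|(Ah^v)_e|\Big)^2dt.\tag{7}
$$
Fix $v$ and write $h=h^v$. Since $\frac d{dt}\mu^\top h=-\nu^\top h$, we have $\mu^\top h\le\mu_v$ and $\int_0^\infty\nu^\top h\,dt\le\mu_v$.

Define $y=\sqrt{h+\theta}$ and $g=h/y$ coordinatewise, and let $\mathcal E=\sum_ea_eb_e(y_i-y_j)^2$. We have
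$$
a_eh_i-b_eh_j=y_i(a_eg_i-b_eg_j)+g_jb_e(y_i-y_j).
$$
Since $0\le g\le y$ and $b_e^2\le a_eb_e$, this gives
$$
(Ah)_e^2\le(y_i^2+y_j^2)\big[(Ag)_e^2+a_eb_e(y_i-y_j)^2\big].
$$
The map $y\mapsto g=y-\theta/y$ is 2-Lipschitz on $[\sqrt\theta,\infty)$, and $g^2\le h$. So (6) yields $\|Ag\|^2\le4\mathcal E+\nu^\top h$. Also $\sum_ew_e^2(y_i^2+y_j^2)\le\mu^\top h+2\theta\le3\mu_v$. By Cauchy–Schwarz,
$$
\Big(\sum_ew_e|(Ah)_e|\Big)^2\le3\mu_v\,(5\mathcal E+\nu^\top h).\tag{8}
$$

**Step 3: Entropy.** Let $\varphi(u)=\int_0^u\log(1+r/\theta)\,dr\ge0$. By (6) and the inequality $(\alpha-\beta)\log(\alpha/\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2$,
$$
-\frac d{dt}\sum_i\mu_i\varphi(h_i)=\varphi'(h)^\top\Theta h\ge4\mathcal E .
$$
Thus $\int_0^\infty\mathcal E\,dt\le\frac14\mu_v\log(1+q)$. Substituting (8) into (7) gives
$$
w^\top|\Pi|w\le18\big(1+\tfrac54\log(1+2p)\big)\le40\log(3p).
$$
The norm of a nonnegative symmetric matrix is the maximum of its quadratic form over nonnegative unit vectors. ∎

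### 4.3 From Average Errors to Coordinatewise Errors

In the next two lemmas, $r\sim N(0,V)$ and $g\sim N(0,M)$ have the same finite index set. Each index has a mass $m_j>0$, and $m(J)=\sum_{j\in J}m_j$.

**Lemma 3.** *Suppose that for every vector $w$ with positive entries, some coupling satisfies $\sum_jw_j\mathbb E(r_j-g_j)^2\le\delta\sum_jw_jm_j$. Then one coupling satisfies $\mathbb E(r_j-g_j)^2\le\delta m_j$ for all $j$.*

*Proof.* The joint covariances with diagonal blocks $V,M$ form a compact convex set, on which each error is linear. By continuity, the hypothesis holds for all probability vectors $w$. Apply the minimax theorem. ∎

**Lemma 4.** *Suppose that $I\preceq M\preceq2I$ and $\|(V_J)^{1/2}-(M_J)^{1/2}\|_F^2\le\delta\,m(J)$ for every $J$. Then one coupling satisfies $\mathbb E(r_j-g_j)^2\le800\,\delta m_j$ for all $j$.*

*Proof.* We verify the hypothesis of Lemma 3. Normalize $\max_jw_j=1$ and order the indices by decreasing weight. The sets $J_a=\{j:w_j>12^{-a}\}$ are initial segments, and $J_0$ is empty. We let $a$ run until $J_a$ contains every index. Put $\gamma_a^2=\delta\,m(J_a)$.

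Write $M=CC^\top$ with $C$ lower triangular. Its leading block on $J_a$ has singular values in $[1,\sqrt2]$. Let $X_a$ consist of the rows in $J_a$ of $C^{-1}V^{1/2}$. By hypothesis, $N(0,X_aX_a^\top)$ can be coupled with a standard Gaussian at total mean squared error at most $\gamma_a^2$. The polar factor of $X_a$ gives an optimal such coupling. Hence some matrix $O_a$ with orthonormal rows has $\|X_a-O_a\|_F\le\gamma_a$.

We construct matrices $Z_a$ with orthonormal rows, each extending the previous one. Write $e_a=\|X_a-Z_a\|_F$, with $e_0=0$. Split $O_a$ into its rows $O'$ in $J_{a-1}$ and its remaining rows $O''$. Then
$$
t:=\|Z_{a-1}-O'\|_F\le e_{a-1}+\gamma_a .
$$
Project the rows of $O''$ onto the orthogonal complement of the rows of $Z_{a-1}$. The resulting singular values $\nu_i\le1$ satisfy
$$
\sum_i(1-\nu_i^2)=\|O''(Z_{a-1}-O')^\top\|_F^2\le t^2 .
$$
A polar factor $Y$ of the projected matrix, chosen within that complement, has $\|Y-O''\|_F^2=2\sum_i(1-\nu_i)\le2t^2$. Append $Y$ to $Z_{a-1}$ to form $Z_a$. Then $e_a\le\gamma_a+\sqrt3\,t$, so $e_a^2\le6e_{a-1}^2+15\gamma_a^2$. Summing,
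$$
\sum_a12^{-a}e_a^2\le30\sum_a12^{-a}\gamma_a^2\le33\,\delta\sum_jw_jm_j .
$$

Let $Z$ be the last matrix, and set $r=V^{1/2}\xi$ and $g=CZ\xi$ with $\xi$ standard. The total error on $J_a$ is at most $2e_a^2$, and weights outside $J_{a-1}$ are at most $12^{1-a}$. The weighted error is therefore at most $24\cdot33\,\delta\sum_jw_jm_j$. ∎

### 4.4 Proof of Lemma 1

Put $\eta=2\varepsilon\rho\le\rho$ and $E_k=(I-P_k)\Gamma-\tau_kP_k$. By (2) and (4),
$$
|E_k|\le\varepsilon\kappa_ks^\top+\varepsilon Qss^\top\le\eta\,\sigma\sigma^\top,\qquad|\Gamma|\le\sigma\sigma^\top.\tag{9}
$$
We also use $\rho\ge4$, $\ell\le\rho$ and $1+\Lambda\le\rho/2$.

**Step 1: Approximate innovations.** Take independent $z\sim N(0,\Gamma)$, $\zeta^0\sim N(0,\tau_0I)$ and $\xi^0,\dots,\xi^{\ell-1}\sim N(0,I)$. Define
$$
\zeta^{k+1}=\tfrac12\big(\zeta^k+\sqrt{\tau_k}\,\xi^k\big),\qquad y^k=z+\zeta^k,\qquad r^k=\xi^k+\frac{z-P_ky^k}{\sqrt{\tau_k}}\quad(k<\ell).
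$$
Then $\operatorname{Cov}(\zeta^k,\zeta^l)=\tau_kI$ for $l\le k$, and $\operatorname{Cov}(\zeta^k,\sqrt{\tau_l}\,\xi^l)=\tau_kI$ for $l<k$.

Let $V$ be the covariance of $r=(r^0,\dots,r^{\ell-1})$. Let $M$ be block diagonal with blocks $I+P_k$, so that $I\preceq M\preceq2I$. Expanding the covariances gives
$$
(V-M)_{kl}=\frac{E_k(I-P_l)}{\sqrt{\tau_k\tau_l}}\qquad(l\le k).
$$
By symmetry, for all $k,l$,
$$
(V-M)_{kl}=\frac{E_k(I-P_l)}{\sqrt{\tau_k\tau_l}}+\Upsilon_{kl},\tag{10}
$$
where $\Upsilon_{kl}=0$ for $l\le k$ and, for $k<l$,
$$
\sqrt{\tau_k\tau_l}\;\Upsilon_{kl}=(I-P_k)E_l^\top-E_k(I-P_l)=\tau_kP_k(I-P_l)-\tau_l(I-P_k)P_l .
$$
The first expression is bounded entrywise by $2\eta\rho\,\sigma\sigma^\top$. The second is bounded by $\tau_kT_{kl}$, where
$$
T_{kl}=|P_k|(I+|P_l|)+(I+|P_k|)|P_l|.
$$
By (4), $\sigma^\top\sum_{k<l}T_{kl}\le(\rho^2+(\ell+\rho)\rho)\,\sigma^\top\le3\rho^2\sigma^\top$.

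For an index $j=(l,f)$, put $K_j=\sigma_f/\sqrt{\tau_l}$. Multiplying the two entrywise bounds and summing down column $j$ gives
$$
\sum_i\Upsilon_{ij}^2\le6\eta\rho^3K_j^2.\tag{11}
$$

**Step 2: Every set of innovations is accurate on average.** Fix a nonempty set $J$ of indices. Restrict $K$ to $J$, and put $m=\|K\|^2$. Let $U$, $A$ and $E$ have their rows indexed by $(k,e)\in J$, with that row equal to row $e$ of
$$
(I-P_k)/\sqrt{\tau_k},\qquad\sqrt{\tau_k}\,P_k,\qquad E_k/\sqrt{\tau_k},
$$
respectively. By (4), (9) and (10),
$$
E=U\Gamma-A,\qquad V_J-M_J=EU^\top+\Upsilon_J,
$$
$$
|E|\le\eta K\sigma^\top,\qquad|U|\sigma\le\rho K,\qquad|A|^\top K\le\rho\sigma .
$$
Moreover $U\Gamma U^\top\preceq V_J$, since $r_J$ equals $Uz$ plus independent noise.

We now apply localization with weights adapted to $J$. Let $D$ be diagonal with
$$
D_{ff}=\frac{(|U|^\top K)_f}{\sigma_f}+\frac{m}{N\sigma_f^2}.
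$$
Then $|U|^\top K\le D\sigma$ and $\sigma^\top D\sigma\le2\rho m$. For every vector $v$, Cauchy–Schwarz gives
$$
\|Uv\|^2\le\sum_j\rho K_j\sum_f|U_{jf}|\,v_f^2/\sigma_f\le\rho\,v^\top Dv,
$$
so $UD^{-1}U^\top\preceq\rho I$.

Put $Z=(\Gamma+D^{-1})^{-1}$ and $\Psi=D^{1/2}\Gamma D^{1/2}(I+D^{1/2}\Gamma D^{1/2})^{-1}$. Localization gives $\|\,|\Psi|\,\|_2\le\Lambda$. Furthermore,
$$
EZ=UD^{-1/2}\Psi D^{1/2}-AD^{1/2}(I-\Psi)D^{1/2}.
$$
It follows that
$$
\|EZ^{1/2}\|_F^2=\langle E,EZ\rangle\le\eta\,K^\top|EZ|\,\sigma\le\eta\big(\Lambda+\rho(1+\Lambda)\big)\,\sigma^\top D\sigma\le2\eta\rho^3m .
$$
We also have $UZ^{-1}U^\top\preceq V_J+\rho I\preceq\rho(V_J+I)$. Write $EU^\top=(EZ^{1/2})(UZ^{-1/2})^\top$ and use (11) to obtain
$$
\|(V_J-M_J)(V_J+I)^{-1/2}\|_F^2\le4\eta\rho^4m+12\eta\rho^3m\lesssim\varepsilon\rho^5m .
$$
For $\alpha\ge0$ and $\beta\ge1$, we have $(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)^2/(\alpha+1)$. Expanding in the eigenbases of $V_J$ and $M_J$ therefore gives
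$$
\|(V_J)^{1/2}-(M_J)^{1/2}\|_F^2\lesssim\varepsilon\rho^5\sum_{j\in J}K_j^2 .
$$
Since $J$ was arbitrary, Lemma 4 couples $r$ with $g\sim N(0,M)$ so that
$$
\mathbb E(r^k_f-g^k_f)^2\lesssim\varepsilon\rho^5\sigma_f^2/\tau_k\qquad\text{for all }k,f.\tag{12}
$$
Glue this coupling to the variables of Step 1.

**Step 3: Reconstruction.** Define
$$
\hat z=\frac12\sum_{k<\ell}\sqrt{\tau_k}\,P_{k+1}g^k,\qquad\bar z=\frac12\sum_{k<\ell}\sqrt{\tau_k}\,P_{k+1}r^k .
$$
By (3), $\hat z\sim N(0,\hat\Gamma)$. By (12), Minkowski's inequality and $Q\sigma\le\rho\sigma$,
$$
\mathbb E(\hat z_e-\bar z_e)^2\lesssim\varepsilon\rho^7\sigma_e^2 .
$$

It remains to compare $\bar z$ with $z$. Since $y^{k+1}=\frac12(I+P_k)y^k+\frac12\sqrt{\tau_k}\,r^k$, telescoping gives
$$
z-\bar z=(z-P_\ell y^\ell)+P_0y^0+\sum_{k<\ell}C_ky^k,\qquad C_k=\tfrac12P_{k+1}(I+P_k)-P_k .
$$
We bound the variance of coordinate $e$ in each term, using $P_k(\Gamma+\tau_kI)=\Gamma-E_k$.

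The first term has covariance $\tau_\ell P_\ell+E_\ell(I-P_\ell)$. As $\tau_\ell\le\varepsilon/(2N)\le\varepsilon\sigma_e^2$, the variance is at most $(\varepsilon+\eta\rho)\sigma_e^2$.

The second term has covariance $(\Gamma-E_0)P_0$. Since $\tau_0=1/\varepsilon$, (9) gives
$$
|P_0|=\varepsilon\,|(I-P_0)\Gamma-E_0|\le2\varepsilon\rho\,\sigma\sigma^\top .
$$
Together with $\|\sigma\|\le3$, this bounds the variance by $36\varepsilon\rho^2\sigma_e^2$.

For the remaining terms, $\tau_{k+1}=\tau_k/2$ implies
$$
C_k(\Gamma+\tau_kI)=E_k-E_{k+1}-\tfrac12P_{k+1}E_k .
$$
This is bounded entrywise by $\eta\rho\,\sigma\sigma^\top$, while $|C_k|\sigma\le\rho^2\sigma$. Hence
$$
\operatorname{Var}(C_ky^k)_e=\big[C_k(\Gamma+\tau_kI)C_k^\top\big]_{ee}\le\eta\rho^3\sigma_e^2 .
$$

There are $\ell\le\rho$ such terms, so Minkowski's inequality gives $\mathbb E(z_e-\bar z_e)^2\lesssim\varepsilon\rho^6\sigma_e^2$. ∎

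### 4.5 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Let $w$ be a probability vector with positive entries, and put $s=\sqrt w$. Scale $G$ and $G'$ on both sides by $\operatorname{diag}(s)$ to obtain $\Gamma$ and $\Gamma'$, whose eigenvalues lie in $[0,1]$. Let $\pi_{\alpha\beta}$ be the squared inner product between an eigenvector of $\Gamma$ with eigenvalue $\alpha$ and one of $\Gamma'$ with eigenvalue $\beta$. Summing over the two eigenbases, localization gives, for every $t>0$,
$$
\sum\pi_{\alpha\beta}\frac{t(\alpha-\beta)^2}{(\alpha+t)(\beta+t)}
=\big\langle\Gamma(\Gamma+tI)^{-1}-\Gamma'(\Gamma'+tI)^{-1},\ \Gamma-\Gamma'\big\rangle\le2\varepsilon\Lambda .
$$
Put $t_0=\varepsilon/N$ and integrate against $dt/t$ over $[t_0,4]$. With $\mu=\max(\alpha,\beta)+t_0$, the subinterval $[\mu,2\mu]$ contributes at least $\pi_{\alpha\beta}(\alpha-\beta)^2/(9\mu)$. Hence
$$
\|(\Gamma+t_0I)^{1/2}-(\Gamma'+t_0I)^{1/2}\|_F^2\le18\,\varepsilon\Lambda\log(4N/\varepsilon).
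$$
Removing $t_0I$ changes each square root by at most $\sqrt\varepsilon$ in Frobenius norm. Multiply $\Gamma^{1/2}\xi$ and $\Gamma'^{1/2}\xi$ by $\operatorname{diag}(s)^{-1}$, with a common standard vector $\xi$. This gives the weighted coupling required by Lemma 3. ∎

*Proof of Theorem 2.* We use two standard facts (Lyons and Peres, 2016). Effective resistance is a metric, and
$$
\operatorname{Cov}(x_i-x_j,\,x_k-x_j)=R_{ij}\,v_{ij}(k),
$$
where $v_{ij}(k)$ is the probability that the weighted random walk from $k$ hits $i$ before $j$.

Fix $i\ne j$ and $k\ne l$. Let $\Delta$ be the largest of $R_{ik},R_{il},R_{jk},R_{jl}$, and put
$$
c=\operatorname{Cov}(x_i-x_j,\,x_k-x_l)=R_{ij}\big(v_{ij}(k)-v_{ij}(l)\big).
$$
By symmetry, $|c|\le\min(R_{ij},R_{kl})$. We claim that
$$
|c|\le4R_{ij}R_{kl}/\Delta.\tag{13}
$$
This is immediate if $\Delta\le4\max(R_{ij},R_{kl})$. Otherwise, all four cross resistances are at least $\Delta/2$. Stopping the walk from $k$ when it first hits $\{i,j,l\}$ gives
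$$
|v_{ij}(k)-v_{ij}(l)|\le v_{il}(k)+v_{jl}(k)\le\frac{R_{kl}}{R_{il}}+\frac{R_{kl}}{R_{jl}}\le\frac{4R_{kl}}\Delta,
$$
which proves (13).

For the corresponding covariance $c'$ in the second graph, (13) gives $|c'|\le5R_{ij}R_{kl}/\Delta$. The identity $2c=R_{il}+R_{jk}-R_{ik}-R_{jl}$ gives $|c-c'|\le2\varepsilon\Delta$. Therefore
$$
|c-c'|\le\min\{2\varepsilon\Delta,\ 9R_{ij}R_{kl}/\Delta\}\le\sqrt{18\,\varepsilon R_{ij}R_{kl}}.
$$
Divide the increments of both fields by $\sqrt{2R_{ij}}$. Their covariance matrices have diagonal entries at most one, differ entrywise by at most $3\sqrt\varepsilon$, and are localized by (1). Lemma 2 couples the increments, and the increments determine the fields. ∎

## 5 Conclusions

Polylogarithmically many signals suffice to learn any Laplacian constrained, totally positive or walk-summable Gaussian model up to a coupling of fixed relative accuracy on every pair of variables. The estimator runs in polynomial time, and its rate is minimax up to logarithmic factors for $\log p\lesssim n\le p$. The guarantee concerns the signals generated by the model; it does not assert recovery of the edges or a spectral approximation of the Laplacian. We have not determined the sharp power of the logarithm.

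## References

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, 405, 2005.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 2011.

T. T. Cai, W. Liu, and H. H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Annals of Statistics*, 44, 2016.

V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162, 2015.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

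J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

I. Echave-Sustaeta Rodríguez, A. Abiad, and F. Röttger. Spectral sparsification of Laplacian-constrained Gaussian and Hüsler–Reiss graphical models. arXiv:2606.16681, 2026.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

Z. Feng. SGL: spectral graph learning from measurements. arXiv:2104.07867, 2021.

O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

J. G. Hoskins, C. Musco, C. Musco, and C. E. Tsourakakis. Learning networks from random walk-based node similarities. arXiv:1801.07386, 2018.

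J. Kelner, F. Koehler, R. Meka, and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. In *NeurIPS*, 2020.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7, 2006.

E. Pavez. Laplacian constrained precision matrix estimation: existence and high dimensional consistency. In *AISTATS*, 2022.

A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *SODA*, 2018.

J. A. Soloff, A. Guntuboyina, and M. I. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

J. Ying, J. V. de M. Cardoso, and D. P. Palomar. Minimax estimation of Laplacian constrained precision matrices. In *AISTATS*, 2021.
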